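\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\lp}{\lambda^+}
\newcommand{\defi}{\triangleq}

\begin{document}
\title{The Optimal Regret of an Adaptive Convex Mixture with Nonincreasing Learning Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the adaptive mixture that combines two filters through a sigmoid weight trained by gradient descent. Its known deterministic guarantee holds only while the weight stays away from $0$ and $1$, and it exceeds the loss of the best convex combination by a constant factor. We remove both limitations by changing only the learning rate. For signals bounded by $Y$, an explicit nonincreasing, data-dependent rate keeps the squared error accumulated over $n$ samples within $(4+o(1))Y^2\ln^2 n$ of that of the best convex combination. No nonincreasing rule does better, even in the leading constant, and every constant rate loses $\Omega(Y^2\sqrt{n\ln n})$. When $n$ is not known in advance, we give a necessary and sufficient condition for a regret rate $r(n)$ to be attainable by a nonincreasing rule. The threshold is a functional square root of the logarithm, $r(r(n))\approx\ln n$. Thus no power of $\ln n$ is attainable, while $\exp((\ln n)^\alpha)$ is attainable for every $\alpha>0$.
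\end{abstract}

\section{Introduction}
When it is unclear which of two adaptive filters suits a signal, one can run both and learn how to combine them. A widely used scheme, due to Arenas-Garc\'ia, Figueiras-Vidal and Sayed \cite{convex}, writes the combination weight as the sigmoid of an auxiliary variable and trains that variable by gradient descent. Donmez, Tunc and Kozat \cite{source} analyzed this scheme for individual sequences. Assuming that the weight remains in an interval $[\lp,1-\lp]$, they proved that the accumulated squared error $L_n$ of the mixture and the error $L_n^*$ of the best convex combination satisfy
\begin{equation}
L_n\le\frac{2\epsilon+1}{1-z^2}\,L_n^*+O\Big(\frac1\epsilon\Big),\qquad
z=\frac{1-4\lp(1-\lp)}{1+4\lp(1-\lp)},\label{eq:old}
\end{equation}
for a constant learning rate determined by $\epsilon>0$. The extended version \cite{extended} has the same factor. This factor stays above one as $\epsilon\to0$ and diverges as $\lp\to0$. Hence \eqref{eq:old} allows the regret $L_n-L_n^*$ to grow linearly.

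Later work treats gradient descent on reparameterized convex losses in general. Amid and Warmuth \cite{amid} related it to mirror descent in continuous time. Ghai, Lu and Hazan \cite{ghai} obtained regret $O(n^{2/3})$, which Barakat et al.\ \cite{barakat} improved to $O(\sqrt n)$. To our knowledge, this is the best published rate that covers the sigmoid update. It requires a compact parameter set, and so it excludes the weights $0$ and $1$, that is, the constituent filters themselves. Forecasters that do not use the sigmoid have regret $O(\ln n)$ \cite{vovk,azoury,hazan}, and a learning rate that may rise without restriction can simply cancel the sigmoid. This leaves open what the mixture of \cite{convex} can achieve with constant or decreasing rates. Decreasing rates are not automatically safe, since they can cause linear regret when the relevant divergence is unbounded \cite{orabona}.

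We answer this question for the class of all nonincreasing rates, with arbitrary dependence on the observed data. The factor in \eqref{eq:old} becomes one, the assumption on the weight is removed, and the optimal regret is $(4+o(1))Y^2\ln^2n$. We also characterize the attainable regret when one rule must serve all data lengths.

Section~\ref{sec:problem} defines the mixture and the class of learning rates. Section~\ref{sec:analysis} gives the upper bound, a lemma that constructs hard sequences, and two optimality theorems. Section~\ref{sec:conclusion} contains closing remarks.

\section{Problem Description}\label{sec:problem}
A desired signal $y(t)$ is estimated by two filters with outputs $\hat y_1(t)$ and $\hat y_2(t)$, $t\ge1$. As in \cite{source}, the three sequences are arbitrary, except that they take values in $[-Y,Y]$ for a known $Y>0$. The mixture outputs
\[
\hat y(t)=\lambda(t)\hat y_1(t)+(1-\lambda(t))\hat y_2(t)
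\]
and has error $e(t)=y(t)-\hat y(t)$. Starting from $\rho(1)=0$, its weight evolves as
\begin{align}
\lambda(t)&=\frac1{1+\exp(-\rho(t))},\\
\rho(t+1)&=\rho(t)+\mu(t)e(t)\psi(t),\qquad
\psi(t)\defi\lambda(t)(1-\lambda(t))[\hat y_1(t)-\hat y_2(t)].\label{eq:update}
\end{align}
For constant $\mu(t)$, this is the recursion of \cite{source}. We never truncate $\rho(t)$.

A \emph{nonincreasing rule} specifies $\mu(t)\ge0$ as a deterministic function of the samples up to and including time $t$, so that $\mu(t+1)\le\mu(t)$ on every sequence. The rule may depend on $Y$ and may be designed for a particular data length. The rules we construct have the form
\[
\mu(t)=\frac1{Y^2a(t)},
\]
where $a(t)$ grows with the accumulated power $S(t)\defi\sum_{s=1}^t\psi^2(s)/Y^2$.

For $\beta\in[0,1]$, let $\hat y_\beta(t)\defi\beta\hat y_1(t)+(1-\beta)\hat y_2(t)$, and define
\[
L_n\defi\sum_{t=1}^ne^2(t),\qquad
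L_n(\beta)\defi\sum_{t=1}^n(y(t)-\hat y_\beta(t))^2,\qquad
L_n^*\defi\min_{\beta\in[0,1]}L_n(\beta).
\]
The worst-case regret of a rule is $R_n\defi\sup(L_n-L_n^*)$, where the supremum is over all sequences bounded by $Y$. For a fixed rule, $R_n$ is nonnegative and nondecreasing in $n$, because a sequence can be padded with zeros. We write $[x]_+=\max\{x,0\}$.

Dividing the signals by $Y$ and multiplying the rates by $Y^2$ leaves $\rho(t)$ unchanged. All proofs therefore take $Y=1$, so that $|e(t)|\le2$ and $|\psi(t)|\le1/2$.

\section{A Deterministic Analysis}\label{sec:analysis}
We begin with the upper bounds. Part (a) of the following theorem makes no assumption on the weight. Part (b) keeps the assumption of \cite{source}, to allow a direct comparison with \eqref{eq:old}.\\

\noindent{\bf Theorem 1:} (a) Given $n\ge1$, run \eqref{eq:update} with $a(0)=4$ and
\begin{equation}
a(t)=a(t-1)+\frac{1-a(t-1)^{-1/2}}{2+2\ln\big(1+8n/a(t-1)\big)}\cdot\frac{\psi^2(t)}{Y^2}.\label{eq:rule}
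\end{equation}
Then, for all sequences bounded by $Y$,
\begin{equation}
L_n-L_n^*\le4Y^2\ln^2(7n)+80Y^2\ln(7n).\label{eq:main}
\end{equation}

(b) Let $0<\lp<1/2$, $0<\epsilon\le1/4$ and $\gamma=1+\ln(1/\lp)$. Run \eqref{eq:update} with $a(t)=1/\epsilon+S(t)/(4\gamma)$. If $\lambda(t)\in[\lp,1-\lp]$ for all $t$, then for every $n$
\begin{equation}
L_n-L_n^*\le\frac{2(\gamma+3)Y^2}{\epsilon}+\min\Big\{\frac{5\epsilon}{8}L_n,\;40\gamma Y^2\ln(1+n)\Big\}.\label{eq:interior}
\end{equation}

The first term of the minimum gives a bound of the form \eqref{eq:old} with the smaller factor $1+\epsilon$. The second shows that the same run also has factor one and logarithmic regret. Both rules need one extra scalar and a constant number of operations per sample. Normalization by accumulated regressor power is familiar from recursive Gauss--Newton methods \cite{ljung}, and a different power normalization for this mixture appears in \cite{normalized}. The logarithm in \eqref{eq:rule} keeps the rate large enough for the weight to approach an endpoint later, should that become necessary.\\

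\noindent{\bf Proof:} We measure progress toward a fixed $\beta\in[0,1]$ with a potential, as in \cite{clw,kw}. In place of the Kullback--Leibler (KL) divergence used in \cite{source}, we take the divergence that the correspondence of \cite{amid} associates with the sigmoid. Up to a term that does not depend on $\rho$, it is
\[
\Psi(\rho)\defi(1-\beta)(\exp(\rho)+\rho)+\beta(\exp(-\rho)-\rho).
\]
As in \cite{hazan}, the curvature of the loss will pay for the growth of $a(t)$. The difficulty is that $\Psi$ is unbounded, and for $\beta\in\{0,1\}$ it is unbounded below as well. We handle this by comparing each iterate only with the final one.

Until further notice, $1\le a(0)\le a(1)\le\cdots$ is arbitrary. Write $\Psi_t=\Psi(\rho(t))$, $\Delta(t)=a(t)-a(t-1)$ and
\[
u(t)\defi\frac{\lambda(t)-\beta}{\lambda(t)(1-\lambda(t))}.
\]

\emph{Progress in one step.} We omit the argument $t$. Differentiation gives $\Psi'(\rho)=u$ and
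\[
\Psi''(\rho)=(1-\beta)\exp(\rho)+\beta\exp(-\rho)=1+(2\lambda-1)u\le1+|u|.
\]
The increment $\xi=e\psi/a$ of $\rho$ satisfies $|\xi|\le1/a\le1$. By the power series, $\exp(\pm\xi)-1\mp\xi\le\kappa\xi^2/2$, where $\kappa=1+1/(2a)\le3/2$. Hence
\[
\Psi_{t+1}-\Psi_t\le u\xi+\kappa(1+|u|)\xi^2/2.
\]
Since $y-\hat y_\beta=e+u\psi$, it follows that
\[
e^2-(y-\hat y_\beta)^2=-2au\xi-u^2\psi^2
\le2a(\Psi_t-\Psi_{t+1})-u^2\psi^2+\kappa(1+|u|)\frac{e^2\psi^2}{a}.
\]
For any $\delta\in(0,1)$, using $e^2\le4$,
\[
\frac{\kappa|u|e^2}{a}\le\delta u^2+\frac{\kappa^2e^4}{4\delta a^2}\le\delta u^2+\frac{9e^2}{4\delta a^2}.
\]
Therefore
\begin{equation}
e^2-(y-\hat y_\beta)^2\le2a(\Psi_t-\Psi_{t+1})-(1-\delta)u^2\psi^2+\frac{e^2\psi^2}{a}\Big(1+\frac3{\delta a}\Big).\label{eq:step}
\end{equation}

\emph{How far the weight can move.} For $1\le t\le n$, let $\ell(t)\ge0$ be any number with
\begin{equation}
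\max\Big\{\ln\frac{\lambda(t)}{\lambda(n+1)},\;\ln\frac{1-\lambda(t)}{1-\lambda(n+1)}\Big\}\le\ell(t).\label{eq:ell}
\end{equation}
In one step, $1/\lambda=1+\exp(-\rho)$ increases by
\[
\exp(-\rho)(\exp(-\xi)-1)\le2\exp(-\rho)|\xi|=\frac{2(1-\lambda)^2|e|\,|\hat y_1-\hat y_2|}{a}\le\frac8a.
\]
Summing from $t$ to $n$ and multiplying by $\lambda(t)\le1$ gives $\lambda(t)/\lambda(n+1)\le1+8n/a(t)$. The same holds for $1-\lambda$ by symmetry. Thus
\begin{equation}
\ell(t)=\ln(1+8n/a(t))\label{eq:reach}
\end{equation}
always satisfies \eqref{eq:ell}.

\emph{Comparison with the final iterate.} We claim that, for every $m\ge0$,
\begin{equation}
\Psi_t-\Psi_{n+1}\le(m+1)u^2(t)+[\ell(t)-m]_+.\label{eq:key}
\end{equation}
Put $\lambda=\lambda(t)$, $\lambda'=\lambda(n+1)$, $u=u(t)$ and $h_\beta(\lambda)=\ln\lambda+\beta/\lambda$. Substituting $\rho=\ln\lambda-\ln(1-\lambda)$ shows that, up to an additive constant,
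\begin{equation}
\Psi=h_\beta(\lambda)+h_{1-\beta}(1-\lambda)+2D(\beta\|\lambda),\label{eq:split}
\end{equation}
where $D$ is the binary KL divergence. With $x=\ln(\lambda/\lambda')\le\ell(t)$ and $v=1-\beta/\lambda\le1$, we have
\[
h_\beta(\lambda)-h_\beta(\lambda')=x-(1-v)(\exp(x)-1).
\]
If $v\le0$, the maximum of this expression over all real $x$ is $-v-\ln(1-v)\le v^2/2$. If $v>0$ and $x\le0$, the expression is at most $vx\le0$. If $v>0$ and $x>0$, it is at most
\[
vx-(1-v)\frac{x^2}2=v^2x+(1-v)\Big(vx-\frac{x^2}2\Big)\le v^2\Big(x+\frac12\Big)\le(m+1)v^2+[\ell(t)-m]_+.
\]
So the first term of \eqref{eq:split} contributes at most $(m+1)v^2$, with an extra $[\ell(t)-m]_+$ only if $v>0$. For this term $v=(1-\lambda)u$. The same argument applies to the second term, with $v=-\lambda u$. At most one of these two values is positive. The third term contributes at most
\[
2D(\beta\|\lambda)\le\frac{2(\lambda-\beta)^2}{\lambda(1-\lambda)}=2\lambda(1-\lambda)u^2,
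\]
by $D(\beta\|\lambda')\ge0$ and $\ln w\le w-1$. Since $(1-\lambda)^2+\lambda^2+2\lambda(1-\lambda)=1$, adding the three contributions proves \eqref{eq:key}.

\emph{Summation.} Choose $m(t)\ge0$ and $\delta(t)\in(0,1)$ such that
\begin{equation}
2(m(t)+1)\Delta(t)\le(1-\delta(t))\psi^2(t).\label{eq:cond}
\end{equation}
We sum \eqref{eq:step} and use the identity
\[
\sum_{t=1}^na(t)(\Psi_t-\Psi_{t+1})=a(0)(\Psi_1-\Psi_{n+1})+\sum_{t=1}^n\Delta(t)(\Psi_t-\Psi_{n+1}).
\]
Apply \eqref{eq:key} to the first term on the right with $m=0$, noting that $|u(1)|\le2$, and to the others with $m=m(t)$. By \eqref{eq:cond}, the resulting terms $2(m(t)+1)\Delta(t)u^2(t)$ are absorbed by the negative terms of \eqref{eq:step}. As $\beta$ was arbitrary,
\begin{equation}
L_n-L_n^*\le2a(0)(\ell(1)+4)+2\sum_{t=1}^n\Delta(t)[\ell(t)-m(t)]_+
+\sum_{t=1}^n\frac{e^2(t)\psi^2(t)}{a(t)}\Big(1+\frac3{\delta(t)a(t)}\Big).\label{eq:master}
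\end{equation}

\emph{Part (a).} For $n\le4$ we have $L_n\le16$ and there is nothing to prove, so let $n\ge5$. Take $\ell(t)$ from \eqref{eq:reach}, $m(t)=\ln(1+8n/a(t-1))\ge\ell(t)$ and $\delta(t)=a(t-1)^{-1/2}\le1/2$. Then \eqref{eq:cond} holds with equality, and the middle term of \eqref{eq:master} vanishes. We have $1/(\delta(t)a(t))\le\delta(t)$, and $(1+3\delta)/(1-\delta)\le1+8\delta$ for $0\le\delta\le1/2$. The last term of \eqref{eq:master} is therefore at most
\[
8\sum_{t=1}^n(m(t)+1)(1+8\delta(t))\frac{\Delta(t)}{a(t)}.
\]
Since $\Delta(t)\le1/8$, we have $a(n)\le4+n/8\le n$, and $a(t-1)\ge32x/33$ for all $x\in[a(t-1),a(t)]$. For such $x$, it follows that $m(t)+1\le\ln(26n/x)$ and $8\delta(t)\le9/\sqrt x$. The preceding expression is thus at most
\[
8\int_4^n\Big(1+\frac9{\sqrt x}\Big)\ln\frac{26n}x\,\frac{dx}x\le4\ln^2(7n)-4\ln^226+72\ln(7n).
\]
The first term of \eqref{eq:master} is at most $8\ln(1+2n)+32$, and $32<4\ln^226$. This proves \eqref{eq:main}.

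\emph{Part (b).} Take $\ell(t)=m(t)=\gamma-1$ and $\delta(t)=1/2$, so that \eqref{eq:ell} and \eqref{eq:cond} hold. The first term of \eqref{eq:master} equals $2(\gamma+3)/\epsilon$ and the middle term vanishes. Since $a(t)\ge4$, the last term is at most $\frac52\sum_te^2(t)\psi^2(t)/a(t)$. This is at most $5\epsilon L_n/8$, because $\psi^2(t)/a(t)\le\epsilon/4$. It is also at most
\[
40\gamma\sum_{t=1}^n\frac{\Delta(t)}{a(t)}\le40\gamma\ln\frac{a(n)}{a(0)}\le40\gamma\ln(1+n).
\]
This proves \eqref{eq:interior}. $\Box$\\

We now turn to lower bounds. A large rate makes the weight oscillate, and a small rate makes it slow to reach an endpoint. This conflict is a familiar source of lower bounds for constant rates; see, e.g., \cite[App.~B]{neyman}. The next lemma enforces it at all time scales along a single sequence, against any data-dependent rule.\\

\noindent{\bf Lemma:} Let $Y=1$ and $0<\eta\le1/4$. For every nonincreasing rule there is an infinite sequence, bounded by $1$, on which the rates have the following two properties. For every $T\ge1$,
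\begin{equation}
R_T\ge4(1-\eta)^5\eta^4\sum_{t=1}^{T-1}\min\{\mu(t),1\}.\label{eq:noise}
\end{equation}
For all integers $t\ge1$ and $N\ge4t$ such that $R_N\le\eta^6t/2$,
\begin{equation}
\mu(t)\ge\frac{2\ln(N/t)}{(1+2\eta)\eta^4t}.\label{eq:floor}
\end{equation}

\noindent{\bf Proof:} We use two values of the triple $(y,\hat y_1,\hat y_2)$:
\[
\mathsf U=(1,\,-1+\eta,\,-1),\qquad\mathsf D=(1,\,-1,\,-1+\eta).
\]
On either of them, every convex combination has error in $[2-\eta,2]$. We also have the identity
\begin{equation}
e^2-(y-\hat y_\beta)^2=(\beta-\lambda)(\hat y_1-\hat y_2)(e+y-\hat y_\beta).\label{eq:id}
\end{equation}
Define the sequence by using $\mathsf U$ at time $t$ if $\lambda(t)<\eta$, and $\mathsf D$ otherwise. Since the rule is deterministic, this is a fixed individual sequence.

\emph{Proof of \eqref{eq:noise}.} Let $x_t=|\lambda(t)-\eta|$. By \eqref{eq:id} with $\beta=\eta$,
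\begin{equation}
R_T\ge L_T-L_T(\eta)\ge2\eta(2-\eta)\sum_{t=1}^Tx_t\ge\eta(2-\eta)\sum_{t=1}^{T-1}(x_t+x_{t+1}).\label{eq:hold}
\end{equation}
Suppose that $x_t+x_{t+1}\le\eta^2$. Then $d\lambda/d\rho=\lambda(1-\lambda)\ge\eta(1-\eta)^2$ everywhere between $\lambda(t)$ and $\lambda(t+1)$. Also $|\rho(t+1)-\rho(t)|\ge\mu(t)(2-\eta)\eta^2(1-\eta)^2$. Hence
\[
x_t+x_{t+1}\ge|\lambda(t+1)-\lambda(t)|\ge(2-\eta)\eta^3(1-\eta)^4\mu(t).
\]
Otherwise $x_t+x_{t+1}>\eta^2\ge(2-\eta)\eta^3(1-\eta)^4$. Inserting these bounds in \eqref{eq:hold} and using $(2-\eta)^2\ge4(1-\eta)$ gives \eqref{eq:noise}.

\emph{The cost of approaching zero.} Consider any sequence that equals $\mathsf D$ at times $\tau+1,\dots,N$, where $\tau\le N/2$ and $\lambda(\tau+1)\ge\eta/2$. Suppose that during these times the rates are at most $\bar\mu$, and the total excess loss over $\beta=0$ is at most $W>0$. We show that
\begin{equation}
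\bar\mu\ge\frac2W\ln\frac{\eta^2N}{2W}.\label{eq:escape}
\end{equation}
By \eqref{eq:id}, the excess loss at each of these times is at least $2\eta(2-\eta)\lambda$. Meanwhile $\rho$ decreases by
\[
\mu\eta\lambda(1-\lambda)(2-\eta+\eta\lambda)\le\bar\mu\eta(2-\eta)\lambda.
\]
The total decrease of $\rho$ is therefore at most $\bar\mu W/2$. As $0<d\ln\lambda/d\rho<1$, the weight remains at least $(\eta/2)\exp(-\bar\mu W/2)$. Summing the excess loss over at least $N/2$ samples gives $W\ge(\eta^2N/2)\exp(-\bar\mu W/2)$, which is \eqref{eq:escape}.

\emph{Proof of \eqref{eq:floor}.} Return to the sequence defined above, and write $R=R_N$. By \eqref{eq:hold}, at most $R/\eta^2<t$ of the times up to $N$ have $\lambda<\eta/2$. So there is an integer $\tau$ with
\[
t\le\tau\le t+R/\eta^2\le N/2,\qquad\lambda(\tau+1)\ge\eta/2.
\]
The function $Q(\beta)=L_\tau(\beta)$ is quadratic with leading coefficient $\eta^2\tau$. By \eqref{eq:hold} and $R_\tau\le R$, we have $Q(\eta)\le L_\tau\le Q(\eta+\eta^2)+R$. This gives $\eta^2Q'(\eta)+\eta^6\tau\ge-R$, and hence
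\[
Q(0)-L_\tau\le Q(0)-Q(\eta)=-\eta Q'(\eta)+\eta^4\tau\le(1+\eta)\eta^4\tau+R/\eta.
\]
Now keep the first $\tau$ samples and continue with $\mathsf D$ up to time $N$. The rate $\mu(t)$ is unchanged, and all later rates are at most $\mu(t)$. The regret on this modified sequence is also at most $R$. Thus its excess loss over $\beta=0$ after time $\tau$ is at most
\[
R+(1+\eta)\eta^4\tau+\frac R\eta\le(1+\eta)\eta^4t+\Big(2+\frac1\eta\Big)R\le(1+2\eta)\eta^4t\defi W,
\]
where we used $(2+1/\eta)R\le2R/\eta\le\eta^5t$. Since $W\le\eta^2t/2$, inequality \eqref{eq:escape} with $\bar\mu=\mu(t)$ gives \eqref{eq:floor}. $\Box$\\

The lemma shows that the leading term of \eqref{eq:main} is optimal, and that the dependence of the rate on the data is essential.\\

\noindent{\bf Theorem 2:} As $n\to\infty$, the infimum of $R_n$ over all nonincreasing rules satisfies
\[
4Y^2\ln^2n-O(Y^2\ln n\ln\ln n)\le\inf R_n\le4Y^2\ln^2n+O(Y^2\ln n).
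\]
Nonincreasing rates that do not depend on the data, including constant rates tuned to $n$, have $R_n=\Omega(Y^2\sqrt{n\ln n})$.\\

\noindent{\bf Proof:} The upper bound is Theorem 1(a). For the lower bound, let $n$ be large and consider a rule with $R_n\le4\ln^2n$. Put $\eta=1/\ln n$ and $t_0=\lceil8\ln^8n\rceil$. For $t_0\le t\le n/4$, inequality \eqref{eq:floor} applies with $N=n$, and its right side is at most one. Then \eqref{eq:noise} gives
\[
R_n\ge\frac{8(1-\eta)^5}{1+2\eta}\int_{t_0}^{n/4}\frac{\ln(n/x)}x\,dx
=\frac{4(1-\eta)^5}{1+2\eta}\Big(\ln^2\frac n{t_0}-\ln^24\Big).
\]
The last expression is $4\ln^2n-O(\ln n\ln\ln n)$, uniformly over rules.

Next suppose that the rates do not depend on the data. We may assume $R_n\le n^{2/3}$. Take $\eta=1/4$, and let all signals be zero up to time $\tau=\lfloor n/2\rfloor$ and equal to $\mathsf D$ afterwards. Then \eqref{eq:escape}, with $N=n$ and $W=R_n$, gives $\mu(\tau)\ge\ln n/(2R_n)$ for large $n$. The same rates are used on the sequence of the lemma. Hence \eqref{eq:noise} gives $R_n\ge c\,n\min\{\ln n/R_n,1\}$ for an absolute constant $c>0$, and the claim follows. $\Box$\\

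The rule \eqref{eq:rule} uses $n$. The last theorem determines what a single nonincreasing rule can achieve for all $n$ together.\\

\noindent{\bf Theorem 3:} Let $x_0\ge8$, and let $r:[x_0,\infty)\to[1,\infty)$ be such that $r(x)/\ln x$ is nondecreasing and $r(x)/\sqrt x$ is nonincreasing. There is a nonincreasing rule with $R_n=O(Y^2r(n))$ as $n\to\infty$ if and only if
\begin{equation}
\Lambda(x)\defi\int_{r(x_0)}^x\frac{\ln r^{-1}(s)}s\,ds=O(r(x)),\label{eq:test}
\end{equation}
where $r^{-1}$ is the inverse function. In particular, $\ln x=O(r(r(x)))$ is necessary, and $\ln x\cdot\ln r(x)=O(r(r(x)))$ is sufficient.\\

For every $p\ge1$, the functions $(\ln x)^p$ and $\exp((\ln\ln x)^p)$ satisfy $r(r(x))=o(\ln x)$, so neither rate is attainable. For $0<\alpha<1$, the function $\exp((\ln x)^\alpha)$ has $r(r(x))=\exp((\ln x)^{\alpha^2})$, so this rate is attainable. The obstruction disappears if the algorithm may be restarted. Running Theorem 1(a) afresh on blocks of lengths $2^{2^j}$ gives regret $O(Y^2\ln^2n)$ for all $n$, because the bounds for successive blocks grow geometrically.\\

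\noindent{\bf Proof:} The hypotheses imply that $r$ is continuous, strictly increasing and unbounded, and that $r(Kx)\le\sqrt K\,r(x)$ for $K\ge1$. Let $s_0=r(x_0)$. Define $g(s)=\ln r^{-1}(s)$ for $s\ge s_0$, and $g(s)=\ln x_0$ for $0\le s\le s_0$. Both $g(s)$ and $s/g(s)$ are nondecreasing. Moreover $g(s)=O(s)$ and $r^{-1}(s)=\Omega(s^2)$ as $s\to\infty$.

\emph{Sufficiency.} Use the nonincreasing rule given by
\[
a(t)=4+\frac{S(t)}{8g(S(t))}.
\]
Then $0\le\Delta(t)\le\psi^2(t)/(8g(S(t)))$, so \eqref{eq:cond} holds with $\delta(t)=1/2$ and $m(t)=2g(S(t))-1$. Let $n\ge\max\{x_0,s_0\}$. By \eqref{eq:reach}, we may take $\ell(t)=\ln(1+2n)$, which is at most $2\ln n-1$.

If $S(t)\ge r(n)$, then $g(S(t))\ge\ln n$ and so $m(t)\ge\ell(t)$. The other times form an initial segment, over which $\sum_t\Delta(t)\le r(n)/(8\ln n)$. The middle term of \eqref{eq:master} is therefore at most $r(n)/2$. Since $S(n)\le n$, the last term is at most
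\[
10\sum_{t=1}^n\frac{\psi^2(t)}{a(t)}\le10\int_0^n\frac{ds}{4+s/(8g(s))}\le\frac52s_0+80\Lambda(n).
\]
The first term is $8\ln(1+2n)+32=O(r(n))$. Thus \eqref{eq:test} implies $R_n=O(r(n))$.

\emph{Necessity.} Suppose that a nonincreasing rule has $R_N\le Cr(N)$ for all large $N$, where $C\ge1$. Apply the lemma with $\eta=1/4$, and put $c=\eta^6/(2C)$. For large $t$, the integer $N=\lfloor r^{-1}(ct)\rfloor$ satisfies $R_N\le\eta^6t/2$. Because $r^{-1}(s)=\Omega(s^2)$, it also satisfies $N\ge4t$ and $\ln(N/t)\ge g(ct)/3$. Since $g(ct)/t$ is bounded, \eqref{eq:floor} gives a constant $c'>0$ such that, for all large $t$,
\[
\min\{\mu(t),1\}\ge c'\,\frac{g(ct)}t\ge\frac{c'}2\int_{t-1}^t\frac{g(cx)}x\,dx.
\]
Summing and using \eqref{eq:noise}, we obtain $\Lambda(c(T-1))=O(r(T))$. Taking $T=\lceil x/c\rceil+1\le3x/c$ yields $\Lambda(x)=O(r(3x/c))=O(r(x))$, which is \eqref{eq:test}.

Finally, for $T\ge s_0\ge1$, the monotonicity of $g$ gives $g(T)\le\Lambda(3T)$ and $\Lambda(T)\le g(T)\ln T$. Substituting $T=r(x)$, for which $g(T)=\ln x$, proves the last two assertions. $\Box$

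\section{Conclusion}\label{sec:conclusion}
With a suitable decreasing learning rate, the sigmoid mixture of \cite{convex} asymptotically matches the average squared error of the best convex combination on every bounded sequence. No multiplicative factor and no restriction on the weight are needed. Among all nonincreasing rules, the optimal regret for a known data length is $(4+o(1))Y^2\ln^2n$. This exceeds the order attained by least squares forecasters by exactly one logarithm. For an unknown data length, the attainable rates are those that satisfy \eqref{eq:test}, and the threshold lies between all powers of $\ln n$ and all powers of $n$. The lower bounds concern the recursion itself, so no other method of analysis can improve these rates within this class of rules.

\end{document}
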